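# Random embeddings for global optimization along curved valleys: a sharp dimension bound from mean curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A random embedding restricts an optimization problem in $\mathbb R^D$ to a random affine subspace of dimension $d$. The usual guarantees rest on a flat or convex set of approximate minimizers, whereas the minimizers of an overparameterized nonlinear model form a curved manifold. We prove that a manifold of codimension $k$ and mean curvature at most $H$, lying at distance $R$ from the base point, is met with high probability once
$$d\ge(1+o(1))\,(k+2HR).$$
The bound involves neither $D$ nor the individual principal curvatures, and both of its coefficients are optimal. We extend it, again sharply, to objectives that vary slowly along a curved valley, and we apply it to exact interpolation by neural networks. The proof shows that the range of a Gaussian matrix can follow any diffusion with small drift and few missing directions.

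# Chapter 1. Introduction

Global optimization becomes very expensive as the number of variables grows. Random embeddings reduce that number by searching only a random affine subspace. They work when the objective depends on $k$ linear combinations of its variables, because the minimizers then contain a flat of codimension $k$, and a generic $k$-dimensional subspace crosses this flat.

Makhlouf [13] extends the analysis to functions with anisotropic dimensionality (AD functions), which vary slowly along a fixed subspace. One of his motivations is neural network training, where the Jacobian has few large singular values. However, the singular vectors of the Jacobian rotate as the weights change. The loss is then small along a curved valley, and need not be small along any fixed subspace.

This difference matters. A sphere has codimension one, yet a random subspace may need dimension comparable to $D$ to meet it. We determine how many additional dimensions curvature can cost.

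## 1.1 Problem definition

Let $\mathcal X\subseteq\mathbb R^D$, and let $f:\mathcal X\to\mathbb R$ have minimum value $f^*$. A *Gaussian matrix* is a matrix with independent standard normal entries. Given a Gaussian matrix $A\in\mathbb R^{D\times d}$ and a base point $p$, the reduced problem is
$$\min_{y\in\mathbb R^d} f(p+Ay)\quad\text{subject to}\quad p+Ay\in\mathcal X. \tag{RP}$$
Following [4], we call (RP) *$\varepsilon$-successful* if $p+\operatorname{range}(A)$ meets
$$G_\varepsilon:=\{x\in\mathcal X: f(x)\le f^*+\varepsilon\}.$$
We ask which $d$ guarantees success when $G_\varepsilon$ is only known to contain a curved submanifold.

## 1.2 State of the art

**Flat and convex targets.** Wang et al. [17] proved that $d\ge k$ suffices for unconstrained objectives of effective dimension $k$. Cartis, Massart and Otemissov [4] bound the success probability by inscribing a ball in $G_\varepsilon$, and Makhlouf [13] inscribes an ellipsoid. For convex targets, the critical dimension is given by the statistical dimension of Amelunxen, Lotz, McCoy and Tropp [1].

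**Neural networks.** Li et al. [12] measured critical dimensions experimentally and interpreted them as codimensions of solution sets. Larsen et al. [11] analyzed them with Gordon's escape theorem. Gaussian width does not distinguish a set from its convex hull, so this method cannot show that a nonconvex set is met. The recent analysis of Cheng et al. [5] treats convex targets and quadratic models.

**Nonconvex targets.** Montanari and Subag [14] use a second moment argument to solve systems of independent isotropic Gaussian equations. Closest to our method is the work of Montanari and Zhou [15]. For $D$ proportional to $d$, they construct $y$ such that the empirical distribution of the coordinates of $Ay$ approaches the law of a stochastic integral. We share their idea of following a diffusion in orthogonal increments. Our problem requires arbitrary $D$, arbitrary interactions between coordinates, and exact membership in a set of measure zero. In a related geometric direction, Klartag [9] bounds the Gaussian measure of tubes around complex-analytic sets.

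## 1.3 Contributions

Theorem 3.2.1 proves the bound $k+2HR$ and its extension to slowly rising valleys. Theorem 3.3.1 gives the matching lower bound. The upper bound follows from Theorem 3.2.2, which applies to any closed set that a suitable diffusion can reach. To our knowledge these results are new, even when $H=0$.

The origin of each auxiliary technique is indicated where it is used.

# Chapter 2. Theoretical background

The letters $C$ and $c$ denote positive absolute constants. We write $\|\cdot\|$ for Euclidean and operator norms, $P_E$ for the orthogonal projection onto $E$, and $Q^+$ for a pseudoinverse.

## 2.1 Mean curvature

Submanifolds are smooth, embedded and without boundary. For a submanifold $M\subset\mathbb R^D$, let $P(x)$ be the projection onto its tangent space at $x$.

**Definition 2.1.1** The *mean curvature vector* $\vec H(x)$ is the trace of the second fundamental form of $M$ at $x$. The submanifold is *minimal* if $\vec H=0$.

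**Example 2.1.1** An $n$-dimensional sphere of radius $r$ has $\|\vec H\|=n/r$. Every complex submanifold of $\mathbb C^n$ is minimal, however large its principal curvatures are.

**Proposition 2.1.1** (See [7, Chapter 3]) For $x_0\in M$, the Itô equation
$$dX_t=P(X_t)\,dB_t+\tfrac12\vec H(X_t)\,dt,\qquad X_0=x_0, \tag{2.1}$$
has a unique strong solution in $M$, defined until it leaves every compact subset of $M$.

The solution is Brownian motion on $M$. If $M$ is closed in $\mathbb R^D$ and $\vec H$ is bounded, it exists for all time, since the coefficients are bounded.

## 2.2 Diffusions with few missing directions

**Definition 2.2.1** Let $k\ge1$ be an integer and let $h\ge0$. A *$(k,h)$-diffusion* is a process
$$X_t=\int_0^t\sigma_s\,dB_s+\int_0^t b_s\,ds,\qquad 0\le t\le1,$$
where $B$ is a Brownian motion in $\mathbb R^D$, the coefficients are progressively measurable functionals of $B$, and
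$$N_t:=I-\sigma_t\sigma_t^\top\succeq0,\qquad \operatorname{tr}N_t\le k,\qquad \|b_t\|^2\le h.$$

**Remark 2.2.1** (Rescaling) Suppose instead that $X$ runs on $[0,T]$, starts at $x_0$ with $\|x_0-p\|\le R$, and has $\|b_t\|\le\beta$. Then
$$t\mapsto T^{-1/2}\big(X_{tT}-x_0+t(x_0-p)\big)$$
is a $\big(k,(R+\beta T)^2/T\big)$-diffusion with endpoint $(X_T-p)/\sqrt T$.

The next lemma is a stochastic form of the heat kernel estimates of Cheng, Li and Yau [6] and of Huisken [8].

**Lemma 2.2.1** For every $(k,h)$-diffusion $X$, there is a probability measure $\mu$ on $\mathbb R^D$ with the following properties. Here $\xi\sim\mu$, and $g$ is an independent standard Gaussian vector.

(i) $\mu(S)\ge e^{-h}\,\mathbb P[X_1\in S]^2$ for every Borel set $S$.

(ii) $\mathbb E\|P_E\xi\|^2\le(\sqrt{\dim E}+\sqrt h)^2$ for every subspace $E$.

(iii) For $|\rho|<1$, the density of $\rho\xi+\sqrt{1-\rho^2}\,g$ with respect to the standard Gaussian measure is at most $e^{h/2}(1-\rho^2)^{-k/2}$.

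*Proof.* By Girsanov's theorem, there is an equivalent measure $\mathbb Q$ under which $\tilde B_t=B_t+\int_0^t\sigma_s^\top b_s\,ds$ is a Brownian motion. Since $\|\sigma^\top b\|^2\le h$, we have $\mathbb E_{\mathbb Q}[(d\mathbb P/d\mathbb Q)^2]\le e^h$.

Let $\mu$ be the law of $X_1$ under $\mathbb Q$. The Cauchy–Schwarz inequality gives (i). Moreover,
$$dX_t=\sigma_t\,d\tilde B_t+N_tb_t\,dt,$$
which gives (ii).

For (iii), fix $s>0$ and $z\in\mathbb R^D$, and set
$$\theta=s+1-t,\qquad w=\frac{x-z}{\theta},\qquad \Psi(t,x)=\theta^{-(D-k)/2}e^{-\|x-z\|^2/(2\theta)}.$$
By Itô's formula, the $\mathbb Q$-drift of $\Psi(t,X_t)$ equals $\Psi$ times
$$\frac{\operatorname{tr}N_t-k}{2\theta}-\frac12w^\top N_tw-b_t^\top N_tw\le\frac12b_t^\top N_tb_t\le\frac h2.$$
Thus $\mathbb E_{\mathbb Q}\Psi(1,X_1)\le e^{h/2}\Psi(0,0)$. Equivalently, the density of $\xi+\sqrt s\,g$ is at most $e^{h/2}(1+1/s)^{k/2}$ times that of $\sqrt{s+1}\,g$.

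Take $s=\rho^{-2}-1$ and multiply both vectors by $\rho$. The case $\rho=0$ is trivial. □

## 2.3 Gaussian analysis

**Proposition 2.3.1** (Parts (i)–(iii) from [16], part (iv) from [3])

(i) A Gaussian vector $Z$ with covariance at most $\lambda I$ satisfies
$$\mathbb P\big[\|Z\|>(\mathbb E\|Z\|^2)^{1/2}+t\sqrt\lambda\big]\le e^{-t^2/2}.$$

(ii) For $m\le d$, all singular values of an $m\times d$ Gaussian matrix lie within $\sqrt m+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$.

(iii) For $0<\eta<1$, the unit sphere of $\mathbb R^m$ has an $\eta$-net with at most $(3/\eta)^m$ points. Every matrix $U$ with $m$ columns satisfies $\|U\|\le(1-\eta)^{-1}\max\|U\phi\|$, the maximum being over the net.

(iv) Let $g,g'$ be standard Gaussian vectors with correlation $\rho\in[0,1)$. Among sets $\mathcal A$ of given Gaussian measure, half-spaces minimize $\mathbb P[g\in\mathcal A,\ g'\notin\mathcal A]$.

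On a Euclidean space of dimension $n$, the Mehler kernel
$$\mathsf M_r(x,z)=(1-r^2)^{-n/2}\exp\left(\frac{\|z\|^2}{2}-\frac{\|z-rx\|^2}{2(1-r^2)}\right)$$
is the density of $rx+\sqrt{1-r^2}\,g$ with respect to the Gaussian measure. If $g,g'$ have correlation $\rho$, then its symmetry and semigroup property give
$$\mathbb E\,\mathsf M_r(x,g)=1,\qquad \mathbb E\big[\mathsf M_r(x,g)\,\mathsf M_r(x',g')\big]=\mathsf M_{r^2\rho}(x,x'). \tag{2.2}$$

For a closed set $S\subseteq\mathbb R^D$, define
$$\pi_d(S):=\mathbb P[Ay\in S\text{ for some unit vector }y\in\mathbb R^d].$$
This is nondecreasing in $d$. The following tool turns a small success probability into a large one. The idea of comparing random subspaces spectrally with a noise operator appears in Klartag and Regev [10].

**Lemma 2.3.1** If $\Lambda\ge1$ and $\pi_{d_0}(S)\ge e^{-\Lambda}$, then $\pi_d(S)\ge1-e^{-\Lambda}$ for all $d\ge d_0+C(\sqrt{d_0\Lambda}+\Lambda)$.

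*Proof.* Let $d\ge2$. For a function of $A$, a bar denotes averaging over the last column. Norms of functions are taken in $L^2$.

*Step 1: a spectral bound.* Let $\psi$ have norm one and belong to the Hermite chaos of degree $j\ge1$. Suppose that $\psi(AO)=\psi(A)$ for every orthogonal $O$. We claim that
$$\|\psi-\bar\psi\|^2\ge\frac{j}{2d+3j}. \tag{2.3}$$

The squared Hermite coefficients of $\psi$ form a probability distribution. Under it, let $\nu_a$ be the degree in column $a$. The $\nu_a$ are exchangeable and sum to $j$. Hence $\mathbb E\nu_1=j/d$ and $\mathbb E\nu_1\nu_2\le j^2/d^2$.

Let $\partial_{ia}$ denote differentiation in $A_{ia}$. Put $\mathsf D_{ab}=(\partial_{ia}\partial_{lb}\psi)_{i,l}$ and, with the Frobenius inner product,
$$\alpha=\langle\mathsf D_{11},\mathsf D_{22}\rangle,\qquad \beta=\|\mathsf D_{12}\|^2=\mathbb E\nu_1\nu_2,\qquad \gamma=\langle\mathsf D_{12},\mathsf D_{21}\rangle\le\beta.$$
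Invariance under rotations by $\pm\pi/4$ gives
$$\|\mathsf D_{11}\|^2=\tfrac14\|\mathsf D_{11}+\mathsf D_{22}\pm(\mathsf D_{12}+\mathsf D_{21})\|^2.$$
Averaging over the two signs, we get $\mathbb E\nu_1(\nu_1-1)=\|\mathsf D_{11}\|^2=\alpha+\beta+\gamma$.

Let $\partial_{ia}^*=A_{ia}-\partial_{ia}$ be the adjoint of $\partial_{ia}$. Infinitesimal rotation invariance reads
$$\sum_i\partial_{i1}^*\partial_{i2}\psi=\sum_i\partial_{i2}^*\partial_{i1}\psi.$$
Since $[\partial_{ia},\partial_{lb}^*]=\delta_{il}\delta_{ab}$, the left side has squared norm $\mathbb E\nu_2+\gamma$, and its inner product with the right side is $\alpha$. Therefore $\alpha=j/d+\gamma$, and
$$\mathbb E\nu_1^2\le 2j/d+3j^2/d^2.$$
Now $\|\psi-\bar\psi\|^2=\mathbb P[\nu_d>0]\ge(\mathbb E\nu_1)^2/\mathbb E\nu_1^2$, which proves (2.3).

*Step 2: adding one column.* Let $\varphi=\sum_j\varphi_j$ be the chaos expansion of the indicator of the event defining $\pi_d$. Each $\varphi_j$ is rotation invariant. Also, $\bar\varphi=1$ whenever the first $d-1$ columns already succeed. Hence
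$$\pi_d-\pi_{d-1}\ge\|\varphi\|^2-\|\bar\varphi\|^2=\sum_j\|\varphi_j-\bar\varphi_j\|^2\ge\frac15\sum_j(1-e^{-j/d})\|\varphi_j\|^2.$$
The last sum is the probability in Proposition 2.3.1(iv), with $\rho=e^{-1/d}$.

Suppose that $q_d:=\min(\pi_d,1-\pi_d)>0$. Let $\xi,\zeta$ be independent standard normal variables, and choose $a\ge0$ with $\mathbb P[\xi>a]=q_d$. Put $s=\sqrt{1-\rho^2}\ge d^{-1/2}$. The sum is at least
$$\mathbb P[\xi>a,\ \rho\xi+s\zeta\le a]\ge\mathbb P[a<\xi\le a+s]\;\mathbb P[\zeta\le-1].$$
On $[a,\infty)$ the normal hazard rate is at least $c\sqrt{\ell_d}$, where $\ell_d:=\log(1/q_d)$. Consequently,
$$\pi_d-\pi_{d-1}\ge c\,q_d\min\big(1,\sqrt{\ell_d/d}\big). \tag{2.4}$$

*Step 3: iteration.* Suppose that $d>d_0$ and $\pi_d<1-e^{-\Lambda}$. Then $\log2\le\ell_j\le\Lambda$ for $d_0\le j\le d$.

By (2.4), each step with $\pi_j\le1/2$ decreases $\sqrt{\ell_j}$ by at least $c/\sqrt{d+\Lambda}$. Each step with $\pi_{j-1}\ge1/2$ increases it by at least that amount. At most one step is of neither kind. Thus
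$$d-d_0-1\le C\sqrt{\Lambda(d+\Lambda)},$$
which implies $d-d_0<C(\sqrt{d_0\Lambda}+\Lambda)$. □

# Chapter 3. Functions with a curved valley

## 3.1 Definition and motivation

**Definition 3.1.1** Let $1\le k<D$ and $H,L_2\ge0$, and put $\ell:=\varepsilon/L_2\in(0,\infty]$. The function $f$ has a *$(k,H,L_2)$-valley* at a global minimizer $x^*$ if there is a submanifold $M\subseteq\mathcal X$ of codimension $k$ such that

- $M$ contains $x^*$ and is a relatively closed subset of the open ball of center $x^*$ and radius $\ell$;
- $\|\vec H\|\le H$ on $M$;
- $f(x)\le f^*+L_2\|x-x^*\|$ for all $x\in M$.

In particular, $M\subseteq G_\varepsilon$. Nothing is assumed about $f$ away from $M$.

An AD function on $\mathbb R^D$ in the sense of [13] is $L_1$-Lipschitz along a subspace $\mathcal T$ of dimension $d_a$ and $L_2$-Lipschitz along $\mathcal T^\perp$. It has a $(d_a,0,L_2)$-valley inside $x^*+\mathcal T^\perp$. The case $L_2=0$ of our definition describes a closed manifold of exact minimizers.

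## 3.2 Lower bounds

### 3.2.1 Statements

Let $R=\|x^*-p\|$. Define $T_0\in(0,\infty]$ and $h^*$ by
$$(\sqrt D+1)\sqrt{T_0}+\tfrac12HT_0=\ell,\qquad h^*:=\inf_{0<T<T_0}\frac{(R+HT/2)^2}{T}. \tag{3.1}$$
When $L_2=0$, we have $T_0=\infty$ and $h^*=2HR$. In general, $2HR\le h^*\le2HR+R^2/T_0$.

For $K\ge1$ and $0<\delta<1$, put
$$\mathsf d(K,\delta):=K+C_0\Big(K^{4/5}+\sqrt{K\log(2/\delta)}+\log(2/\delta)\Big),$$
where $C_0$ is a sufficiently large absolute constant.

**Theorem 3.2.1** Suppose that $f$ has a $(k,H,L_2)$-valley $M$.

(i) If $d\ge\mathsf d(k+h^*,\delta)$, then
$$\mathbb P[\text{(RP) is }\varepsilon\text{-successful}]\ge\mathbb P[(p+\operatorname{range}A)\cap M\ne\emptyset]\ge1-\delta.$$
In particular, if $L_2=0$ and $d\ge\mathsf d(k+2HR,\delta)$, then (RP) attains the exact minimum $f^*$ with probability at least $1-\delta$.

(ii) If $L_2=H=0$ and $d\ge k+2$, then (RP) attains $f^*$ with probability at least
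$$\Theta(k,d):=\frac{\Gamma(\frac{d-1}2)\,\Gamma(\frac{d-k}2)}{\Gamma(\frac d2)\,\Gamma(\frac{d-k-1}2)}\ge\sqrt{\frac{d-k-2}{d-1}}.$$

Every closed submanifold $M$ is the set of minimizers of $\operatorname{dist}(\cdot,M)$, so this includes the geometric statement of the abstract. We deduce part (i) from a more general result.

**Theorem 3.2.2** Let $X$ be a $(k,h)$-diffusion, and let $S$ be a closed set with $\mathbb P[X_1\in S]\ge1/4$. If $d\ge\mathsf d(k+h,\delta)$, then $\pi_d(S)\ge1-\delta$.

The proof needs two lemmas. The first lands exactly on the target, but is efficient only for small drift. The second lets the embedding follow the diffusion until little drift remains.

### 3.2.2 Lower bound using the second moment

**Lemma 3.2.1** Let $\mu$ satisfy Lemma 2.2.1(iii). Let $E\subset\mathbb R^D$ be a subspace of dimension $m<D$, and let $q\ge k+2$ be an integer. Let $Q:\mathbb R^{m+q}\to E$ be a fixed linear surjection, and let $G:\mathbb R^{m+q}\to E^\perp$ be a Gaussian matrix.

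Suppose that $S$ is compact and $\|Q^+P_Ex\|^2\le\alpha<1$ for all $x\in S$. Then
$$\mathbb P[(Q+G)w\in S\text{ for some unit }w]\ge e^{-h/2}(1-\alpha)^q\,\Theta(k,q)\,\mu(S).$$

*Proof.* For $x\in S$ and a unit vector $\omega\in\ker Q$, set
$$x_\perp=P_{E^\perp}x,\qquad c_x=Q^+P_Ex,\qquad s_x=\sqrt{1-\|c_x\|^2},\qquad w(x,\omega)=c_x+s_x\omega.$$
Then $w(x,\omega)$ is a unit vector, and $(Q+G)w(x,\omega)-x=Gw(x,\omega)-x_\perp$. For $0<r<1$, define
$$Z_r=\int_S\int\mathsf M_r\big(x_\perp,Gw(x,\omega)\big)\,d\omega\,d\mu(x).$$
Here the kernel is that of $E^\perp$, and $d\omega$ is the uniform probability measure. By (2.2), $\mathbb EZ_r=\mu(S)$.

To bound the second moment, fix $x,x'\in S$ and let $\omega,\omega'$ be independent. The variable $t=\langle\omega,\omega'\rangle$ has a density $\psi_q(t)$ proportional to $(1-t^2)^{(q-3)/2}$. The overlap of the two vectors $w$ is
$$\rho=\langle c_x,c_{x'}\rangle+s_xs_{x'}t.$$
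Since $s_xs_{x'}+|\langle c_x,c_{x'}\rangle|\le1$, we have $s_xs_{x'}(1\pm t)\le1\pm\rho$. The density of $\rho$ is therefore at most
$$(s_xs_{x'})^{-(q-2)}\psi_q(\rho)\le(1-\alpha)^{-q}\psi_q(\rho).$$

The density bound of Lemma 2.2.1(iii) survives projection onto $E^\perp$. Thus, for every $z\in E^\perp$,
$$\int\mathsf M_{r^2\rho}(x_\perp,z)\,d\mu(x)\le e^{h/2}(1-\rho^2)^{-k/2}.$$
Combining these estimates with (2.2) gives
$$\mathbb EZ_r^2\le\frac{e^{h/2}\mu(S)}{(1-\alpha)^q}\int_{-1}^1\frac{\psi_q(\rho)\,d\rho}{(1-\rho^2)^{k/2}}=\frac{e^{h/2}\mu(S)}{(1-\alpha)^q\,\Theta(k,q)}. \tag{3.2}$$

Let $\mathcal E$ be the event in the statement. Outside $\mathcal E$, compactness keeps $\|Gw(x,\omega)-x_\perp\|$ bounded away from zero, so $Z_r\to0$ as $r\to1$. By (3.2), the family $(Z_r)$ is uniformly integrable. Hence
$$\mu(S)^2=\lim_{r\to1}\big(\mathbb E[Z_r1_{\mathcal E}]\big)^2\le\mathbb P[\mathcal E]\,\sup_r\mathbb EZ_r^2,$$
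and (3.2) finishes the proof. □

### 3.2.3 Steering a Gaussian matrix

The next lemma is an exact, finite-dimensional version of the Gaussian conditioning technique of Bolthausen [2].

**Lemma 3.2.2** Let $m\le D$ and $2m\le d$, and let $(\mathcal F_j)_{0\le j\le m}$ be a filtration. For $1\le j\le m$, suppose that

- $g_j\in\mathbb R^D$ is standard Gaussian, $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$;
- $u_j\in\mathbb R^D$ is $\mathcal F_{j-1}$-measurable.

Write $U=[u_1\ \cdots\ u_m]$. Let $W\in\mathbb R^{m\times d}$ and $G\in\mathbb R^{D\times d}$ be Gaussian matrices, independent of each other and of $\mathcal F_m$. Put $\mathcal F^+=\mathcal F_m\vee\sigma(W)$.

Then one can construct a Gaussian matrix $A\in\mathbb R^{D\times d}$ and the following $\mathcal F^+$-measurable objects: an $m$-dimensional subspace $E\subseteq\mathbb R^D$, orthonormal vectors $v_1,\dots,v_m\in\mathbb R^d$ with span $V$, a linear map $Q:V^\perp\to E$, and a Gaussian matrix $\Xi\in\mathbb R^{m\times m}$. They satisfy:

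(i) $Aw=Qw+P_{E^\perp}Gw$ for all $w\in V^\perp$.

(ii) Whenever $s:=\sigma_{\min}(W)^2-(\|U\|+\|\Xi\|)^2$ is positive,
$$Av_j=g_j+u_j\quad\text{for all }j,\qquad QQ^\top\succeq sI_E.$$

*Proof.* Let $W_j$ be the $j$th row of $W$. At step $j$, choose a unit vector $e_j\perp e_1,\dots,e_{j-1}$ such that $u_j\in E_j:=\operatorname{span}(e_1,\dots,e_j)$. Next, choose a unit vector $v_j$ orthogonal to $V_{j-1}:=\operatorname{span}(v_1,\dots,v_{j-1})$ such that
$$\langle W_l,v_j\rangle=\langle e_l,g_j+u_j\rangle\qquad(l\le j). \tag{3.3}$$
If there is no such vector, take any unit vector in $V_{j-1}^\perp$. These choices are made by fixed Borel rules using only the data mentioned.

Put $E=E_m$ and $Qw=\sum_l\langle W_l,w\rangle e_l$, and define
$$A=\sum_{j=1}^m\Big(e_j\,(P_{V_{j-1}^\perp}W_j)^\top+(P_{E_j^\perp}g_j)\,v_j^\top\Big)+P_{E^\perp}GP_{V^\perp},
\qquad
\Xi_{lj}=\begin{cases}\langle e_l,g_j\rangle,&l\le j,\\ \langle W_l,v_j\rangle,&l>j.\end{cases}$$
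Property (i) is immediate. Also, (3.3) implies $Av_j=g_j+u_j$.

We check that $\Xi$ and $A$ are Gaussian. Given $\mathcal F_{j-1}$ and $W_1,\dots,W_{j-1}$, the four vectors
$$P_{V_{j-1}}W_j,\qquad P_{V_{j-1}^\perp}W_j,\qquad P_{E_j}g_j,\qquad P_{E_j^\perp}g_j$$
are independent and standard Gaussian on their respective subspaces. The choice of $v_j$ does not use the fourth. The first and third supply the entries of $\Xi$ that are new at step $j$, so $\Xi$ is Gaussian.

Likewise, each successive term of $A$ is conditionally standard Gaussian on a space of matrices that has already been determined. These spaces decompose $\mathbb R^{D\times d}$ orthogonally, because
$$E_{j-1}^\perp\otimes V_{j-1}^\perp=(e_j\otimes V_{j-1}^\perp)\oplus(E_j^\perp\otimes v_j)\oplus(E_j^\perp\otimes V_j^\perp).$$
Successive conditioning gives $\mathbb E\exp(i\langle\Phi,A\rangle+\frac12\|\Phi\|_F^2)=1$ for every fixed matrix $\Phi$. Hence $A$ is Gaussian.

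Now suppose that $s>0$. Let $Z$ be the matrix with entries $\Xi_{lj}+\langle e_l,u_j\rangle$ and columns $z_j$. Since $\|Z\|\le\|\Xi\|+\|U\|$, we have $WW^\top\succeq sI+ZZ^\top$.

Assume inductively that (3.3) holds at all steps $i<j$. Then $Wv_i=z_i$ for these $i$, and so
$$WP_{V_{j-1}^\perp}W^\top=WW^\top-\sum_{i<j}z_iz_i^\top\succeq sI+z_jz_j^\top.$$
Thus $Wv=z_j$ has a solution in $V_{j-1}^\perp$ of norm less than one. Since $\dim V_{j-1}^\perp>m$, adding a kernel vector gives a unit solution. In particular, (3.3) is solvable at step $j$, and our rule selects a solution.

After step $m$, the same identity gives $WP_{V^\perp}W^\top\succeq sI$. This is the required bound on $QQ^\top$. □

### 3.2.4 Proofs of the theorems

*Proof.* (Theorem 3.2.2) We write each increment of $X$ as a Gaussian increment plus a correction. The embedding applies each correction one step late, when it is already known. The steps shrink geometrically, so the last correction is tiny.

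Put
$$K=\max(k+h,K_0),\quad \eta=K^{-1/5},\quad \lambda=1+\eta,\quad m=\lceil\eta^{-2}\rceil,\quad d_0=\lceil(1+6\eta)^2K\rceil,$$
where $K_0$ is a large absolute constant. Below, $o(1)$ refers to $K\to\infty$, uniformly in all other data.

We may assume that $D>m$. Otherwise, append independent Brownian coordinates to $X$ and replace $S$ by its product with the new coordinate space. This does not change $\pi_d(S)$.

*Step 1: delayed corrections.* Choose $0=t_0<\dots<t_m=1-1/K$ so that the lengths $\tau_j=t_j-t_{j-1}$ satisfy $\tau_{j-1}=\lambda\tau_j$.

Let $B'$ be a Brownian motion independent of $B$. By Lévy's characterization,
$$\hat B_t=\int_0^t\sigma_s\,dB_s+\int_0^tN_s^{1/2}\,dB'_s$$
is a Brownian motion for their joint filtration. Let $\mathcal F_j$ be this filtration at time $t_j$. Define $a_0=0$ and
$$g_j=\frac{\hat B_{t_j}-\hat B_{t_{j-1}}}{\sqrt{\tau_j}},\qquad a_j=\int_{t_{j-1}}^{t_j}\big(b_t\,dt-N_t^{1/2}\,dB'_t\big),\qquad u_j=\frac{a_{j-1}}{\sqrt{\tau_j}}.$$
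Then $X_{t_j}-X_{t_{j-1}}=\sqrt{\tau_j}\,g_j+a_j$, and therefore
$$Y:=\sum_{j=1}^m\sqrt{\tau_j}\,(g_j+u_j)=X_{t_m}-a_m. \tag{3.4}$$
Apply Lemma 3.2.2 to these vectors with $d=d_0$, taking $W$ and $G$ independent of $(B,B')$.

*Step 2: the size of the corrections.* Conditionally on the whole path $B$, the $a_j$ are independent Gaussian vectors. The mean of $a_j$ has norm at most $\sqrt h\,\tau_j$. Its covariance is at most $\tau_jI$ and has trace at most $k\tau_j$.

For a unit vector $\phi\in\mathbb R^m$, the conditional mean of $U\phi$ therefore has norm at most
$$\sqrt{\lambda h}\,\sum_{j\ge2}|\phi_j|\sqrt{\tau_{j-1}}\le\sqrt{\lambda h}.$$
Its conditional covariance is at most $\lambda I$ and has trace at most $\lambda k$. Hence
$$\mathbb E\big[\|U\phi\|^2\mid B\big]\le\lambda(k+h).$$
This is why the costs of codimension and drift simply add.

Apply Proposition 2.3.1(i), with $t=\eta\sqrt K$, to each point of an $\eta$-net. Since $m\log(3/\eta)=o(\eta^2K)$, with probability $1-o(1)$ we have
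$$\|U\|\le\frac{(1+\eta)^{3/2}}{1-\eta}\sqrt K\le(1+3\eta)\sqrt K.$$
By Proposition 2.3.1(ii), also with probability $1-o(1)$,
$$\|\Xi\|\le3\sqrt m\le\eta\sqrt K,\qquad \sigma_{\min}(W)\ge\sqrt{d_0}-2\sqrt m\ge(1+5\eta)\sqrt K.$$
Finally, $\mathbb E\|a_m\|^2\le K\lambda^{1-m}=o(1/K)$. Lemma 3.2.2 and Markov's inequality show that, with probability $1-o(1)$,
$$Av_j=g_j+u_j\ \text{ for all }j,\qquad QQ^\top\succeq\eta K\,I_E,\qquad \|a_m\|^2\le1/K. \tag{3.5}$$

*Step 3: exact landing.* The variable $\mathbb P[X_1\in S\mid\mathcal F^+]$ has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. For large $K_0$, this bound and (3.5) hold together on an $\mathcal F^+$-measurable event of probability at least $1/16$. Condition on $\mathcal F^+$ at an outcome in that event.

By (3.4) and Remark 2.2.1, the vector $\sqrt K(X_1-Y)$ is conditionally the endpoint of a $(k,4)$-diffusion, because
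$$K\big(\|a_m\|+\sqrt h/K\big)^2\le4.$$
Let $\mu$ be its measure from Lemma 2.2.1. By parts (i) and (ii) of that lemma and Markov's inequality, there is a compact set $S'\subseteq\sqrt K(S-Y)$ such that
$$\mu(S')\ge c,\qquad \|P_Ex\|^2\le Cm\quad\text{for }x\in S'.$$
On $S'$ we then have $\|Q^+P_Ex\|^2\le Cm/(\eta K)\le C\eta^2$.

The restriction of $P_{E^\perp}G$ to $V^\perp$ is conditionally a Gaussian matrix. Apply Lemma 3.2.1 with $q=d_0-2m$, which lies in $[k+3,2K]$. With conditional probability at least
$$c\,(1-C\eta^2)^{2K}K^{-1/2}\ge e^{-CK^{3/5}},$$
there is a unit vector $w\in V^\perp$ with $Aw\in S'$. Then
$$y=\sum_{j=1}^m\sqrt{\tau_j}\,v_j+K^{-1/2}w$$
is a unit vector, and $Ay=Y+K^{-1/2}Aw\in S$.

*Step 4: amplification.* We have shown that $\pi_{d_0}(S)\ge e^{-CK^{3/5}}$, where $d_0\le K+CK^{4/5}$. Lemma 2.3.1 with $\Lambda=CK^{3/5}+\log(2/\delta)$ gives the theorem. The replacement of $k+h$ by $K$ is absorbed into $C_0$. □

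*Proof.* (Theorem 3.2.1) (i) Choose $T<T_0$ with $(R+HT/2)^2/T\le h^*+1$, and put
$$\ell'=(\sqrt D+1)\sqrt T+HT/2<\ell.$$
The set $S=\{x\in M:\|x-x^*\|\le\ell'\}$ is compact. Run (2.1) from $x^*$ until its distance from $x^*$ first equals $\ell'$. Afterwards, continue with $\sigma=I$ and $b=0$.

Let $Z$ be the martingale part of this process. The martingale $\|Z_t\|^2-\int_0^t\operatorname{tr}(\sigma_s\sigma_s^\top)\,ds$ has variance at most $2DT^2$ at time $T$. Doob's inequality gives
$$\mathbb P\Big[\sup_{t\le T}\|Z_t\|^2\ge(D+2\sqrt D)T\Big]\le\tfrac12.$$
Outside this event, the distance $\ell'$ is not reached by time $T$. Hence $\mathbb P[X_T\in S]\ge1/2$.

Apply Remark 2.2.1 with $\beta=H/2$, and then Theorem 3.2.2 to the set $(S-p)/\sqrt T$. The extra $1$ in $h^*+1$ is absorbed by enlarging $C_0$.

(ii) Here (2.1) stays on $M$ forever and has no drift. Apply Lemma 2.2.1 to the rescaled process, with $h=R^2/T$. Then apply Lemma 3.2.1, with $m=\alpha=0$ and $q=d$, to compact sets exhausting $(M-p)/\sqrt T$. The probability of meeting $M$ is at least $e^{-3h/2}\Theta(k,d)$. Let $T\to\infty$.

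The stated bound on $\Theta$ follows from $\sqrt{x-1/2}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$, valid for $x\ge1/2$. □

## 3.3 Analysis of the lower bounds

### 3.3.1 Sharpness

Fix $k\ge1$, $H\ge0$, $R>0$ and $T_0\in(0,\infty]$, and suppose that $h^*>0$. Let $d^\star$ be the least $d$ for which (RP) is $\varepsilon$-successful with probability at least $1/2$, for every $D$ and every objective having a valley with these parameters.

**Theorem 3.3.1** We have
$$k+h^*-1<d^\star\le k+h^*+C(k+h^*)^{4/5}.$$
More precisely, there are Lipschitz objectives on $\mathbb R^D$ with these parameters for which the limit superior of the success probability, as $D\to\infty$, is zero if $d<k$ and is at most $\mathbb P[\chi^2_{d-k+1}\ge h^*]$ otherwise.

*Proof.* The upper bound is Theorem 3.2.1. For the lower bound, put $n=D-k$ and $p=0$. Choose a subspace $E$ of dimension $n+1$ and a unit vector $e\in E$. Let $x^*=Re$ and
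$$\Sigma=\Big\{x\in E:\ \langle x-x^*,e\rangle=\frac H{2n}\|x-x^*\|^2\Big\}.$$
This is a sphere of radius $n/H$, or a flat if $H=0$. It has codimension $k$, and its mean curvature has norm $H$.

Define $\ell$ by (3.1), put $L_2=\varepsilon/\ell$, and consider
$$f(x)=L_2\|x-x^*\|+L_1\operatorname{dist}(x,\Sigma).$$
This function has the required valley. As $L_1\to\infty$, the compact sets $G_\varepsilon$ decrease to $\Sigma_\ell:=\{x\in\Sigma:\|x-x^*\|\le\ell\}$. By compactness, their hitting probabilities decrease to that of $\Sigma_\ell$. It therefore suffices to bound the latter.

If $x\in\Sigma_\ell$ and $\|x-x^*\|^2=nT$, then
$$\langle x,e\rangle=R+HT/2,\qquad \|P_{e^\perp}x\|^2\le nT.$$
The squared cotangent of the angle between $x$ and $e$ is thus at least $h_D/n$, where
$$h_D=\inf_{0<T\le\ell^2/n}\frac{(R+HT/2)^2}{T}.$$
As $D\to\infty$, we have $\ell^2/n\to T_0$, and hence $h_D\to h^*$.

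If $d<k$, then $\operatorname{range}(A)\cap E=\{0\}$ almost surely, and $\Sigma_\ell$ is missed. Otherwise this intersection is a uniformly random subspace of $E$ of dimension $j=d-k+1$. The squared cotangent of its angle with $e$ is a ratio $\chi^2_j/\chi^2_{D-d}$ of independent variables. The hitting probability is at most
$$\mathbb P\big[\chi_j^2/\chi^2_{D-d}\ge h_D/n\big]\longrightarrow\mathbb P[\chi_j^2\ge h^*].$$
The median of $\chi_j^2$ is less than $j$, so this limit is below $1/2$ whenever $j\le h^*$. □

### 3.3.2 Comparison with AD functions

For an AD function on $\mathbb R^D$, formula (3.1) gives
$$k+h^*=d_a+(\sqrt D+1)^2\,\frac{L_2^2R^2}{\varepsilon^2}.$$
In the notation $\gamma=L_1/L_2$ and $l_1=\varepsilon/(2L_1)$ of [13], the second term is of order $D\,(R/(\gamma l_1))^2$.

Corollary 3.3.1 of [13], which is conditional on a conjecture made there, suggests that $d\approx d_a$ suffices once $\gamma$ is of order $R/l_1$. The constant in that statement must depend on $D$. Indeed, take
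$$f(x)=L_1\|P_{\mathcal T}(x-x^*)\|+L_2\|P_{\mathcal T^\perp}(x-x^*)\|,$$
where $x^*-p=Re$ for a unit vector $e\in\mathcal T$, $R\ge4l_1$, and $\gamma=aR/l_1\ge1$.

Every $x\in G_\varepsilon$ satisfies $\langle x-p,e\rangle\ge R/2$ and $\|x-p\|\le(1+2a)R$. Since $\mathbb E\|P_{\operatorname{range}(A)}e\|^2=d/D$, the success probability is at most $(2+4a)^2d/D$.

## 3.4 Applications

### 3.4.1 Nonlinear effective dimension

Let $f=g\circ F$, where $F:\mathbb R^D\to\mathbb R^k$ is smooth with Jacobian $J$. Suppose that a global minimizer of $g$ is a regular value attained by $F$. Its preimage $M$ is a closed submanifold of minimizers.

Since $F$ is constant on $M$, its Laplacian along $M$ vanishes. This gives
$$\vec H=-J^+\operatorname{tr}(P\nabla^2F),$$
where the trace is taken separately for each component of $F$. Theorem 3.2.1 yields a nonlinear counterpart of the theorem of [17].

**Corollary 3.4.1** The unconstrained problem (RP) attains the minimum of $g\circ F$ with probability at least $1-\delta$ if
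$$d\ge\mathsf d\Big(k+2\operatorname{dist}(p,M)\,\sup_M\|J^+\operatorname{tr}(P\nabla^2F)\|,\ \delta\Big).$$
If $F$ is holomorphic, with $k$ its number of real components, then $d\ge\mathsf d(k,\delta)$ suffices for every base point.

### 3.4.2 Neural networks

We return to the architecture of [13, Section 3.4.2], with one output and a fixed last layer. Let $z_1,\dots,z_k$ be unit input vectors, and let $\zeta\ge1$ be the operator norm of the matrix they form. A network of even width $m$, with weights $x=(x_1,\dots,x_m)$, has outputs
$$F_i(x)=\frac1{\sqrt m}\sum_{j=1}^m(-1)^j\phi(\langle x_j,z_i\rangle).$$
Assume that $\phi$ is smooth and that its first four derivatives are bounded by one in absolute value. The softplus function qualifies.

Let $p$ be a symmetric initialization, meaning that $p_{2j-1}=p_{2j}$. Then $F(p)=\Delta F(p)=0$. Suppose that $J_0=J(p)$ has full row rank, with least singular value $\alpha$. For labels $F^*\in\mathbb R^k$, put $\kappa=\zeta/\alpha$ and $R=\|J_0^+F^*\|$.

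**Theorem 3.4.1** Let $0<\eta\le1$. If
$$m\ge C\kappa^2(k+R^2)/\eta\qquad\text{and}\qquad d\ge\mathsf d\big((1+\eta)k+C\kappa^2R^2/\eta,\ \delta\big),$$
then $F(p+Ay)=F^*$ has a solution with probability at least $1-\delta$.

*Proof.* Write $xz_i=(\langle x_j,z_i\rangle)_j$. We use four estimates:
$$\|J\|\le\zeta,\qquad \|J(x)-J_0\|\le\frac{\zeta}{\sqrt m}\max_i\|(x-p)z_i\|,$$
$$\|\Delta F(x)-\Delta F(x')\|\le\zeta\|x-x'\|,\qquad \|\nabla^2F[v,v]\|\le\frac\zeta{\sqrt m}\|v\|^2.$$
The first two follow from Schur's bound $\|S\circ S'\|\le\|S\|\max_iS'_{ii}$ for entrywise products of positive semidefinite matrices. The third is the first with $\phi''$ in place of $\phi$. The fourth follows from $\sum_i\|vz_i\|^4\le\zeta^2\|v\|^4$. In particular, $\kappa\ge1$.

Let $T=c_1\eta/\kappa^2$ and $\varrho=\sqrt{kT}+R$, with a small constant $c_1$ fixed below. The width assumption gives $m\ge(k+R^2)/T$.

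Starting from $p$, solve $dX=\sigma\,dB+b\,dt$ with
$$\sigma=P_{\ker J},\qquad b=J^+\Big(F^*/T-\tfrac12\operatorname{tr}(\sigma\nabla^2F)\Big).$$
Do so until the first time $\tau$ at which $\|J-J_0\|=\alpha/2$ or $\|\Delta F\|=C_1\zeta\varrho$. Afterwards, use $\sigma=I$ and $b=0$. By Itô's formula, $F(X_t)=tF^*/T$ for $t\le\tau$.

Before $\tau$ we have $\|J^+\|\le2/\alpha$. Writing $F^*=(J+(J_0-J))J_0^+F^*$ gives $\|J^+F^*\|\le2R$. Moreover,
$$\|\operatorname{tr}(\sigma\nabla^2F)\|\le\|\Delta F\|+k\zeta/\sqrt m\le(C_1+1)\zeta\varrho.$$
Thus
$$\|b\|\le2R/T+(C_1+1)\kappa\varrho. \tag{3.6}$$
In particular, $T\|b\|\le3\varrho$ if $c_1(C_1+1)\le1$.

There is an absolute constant $C_2$ such that, with probability at least $1/2$, the following bounds hold for all $t\le T$:
$$\Big\|\int_0^t(I-\sigma)\,dB\Big\|\le C_2\sqrt{kT},\qquad \|\Delta F(p+B_t)\|\le C_2\sqrt{kT},\qquad \max_i\|B_tz_i\|\le C_2\sqrt{mT}.$$

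The first is Doob's inequality. For the second, apply Itô's formula. The martingale term is controlled by $\|\nabla\Delta F_i\|\le1$. In the drift term, $\Delta^2F_i(p+B_t)$ has mean zero by symmetry, and variance at most one by independence of the neurons. For the third, apply Doob's inequality to $\|B_tz_i\|^2-mt$, whose variance at time $T$ is $2mT^2$, and sum over the $k\le m$ inputs.

On this event, $\|X_t-p-B_t\|\le(C_2+3)\varrho$. Since $\varrho\le2\sqrt{mT}$, it follows that
$$\|\Delta F(X_t)\|\le(2C_2+3)\zeta\varrho,\qquad \|J(X_t)-J_0\|\le(3C_2+6)\zeta\sqrt T.$$
Choose $C_1=2C_2+4$, and then $c_1$ small enough. These bounds force $\tau>T$, so $\mathbb P[F(X_T)=F^*]\ge1/2$.

For small $c_1$, inequality (3.6) also gives $T\|b\|^2\le\eta k+C\kappa^2R^2/\eta$. Remark 2.2.1 and Theorem 3.2.2 finish the proof. □

If $d<k$, the image of $y\mapsto F(p+Ay)$ has measure zero. Interpolation then fails almost surely, for almost every label vector. For generic labels and sufficiently wide networks with $\kappa R=o(\sqrt k)$, the critical dimension is therefore $(1+o(1))k$.

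# Chapter 4. Conclusion

Random embeddings do not need the slow directions of an objective to stay fixed. A curved manifold of minimizers costs at most $2HR$ dimensions beyond its codimension, up to lower-order terms. Only the trace of its curvature enters this bound, and round spheres attain it. For slowly rising valleys, (3.1) gives the corresponding sharp cost.

The results have three limits. They are sharp in the worst case over manifolds and ambient dimensions, so a particular objective may need fewer dimensions. The error term $K^{4/5}$ is probably not optimal, since our examples only force fluctuations of order at most $\sqrt K$. Finally, as in [4, 13], success means that the reduced problem contains a good point. Finding that point remains a global optimization problem in $d$ variables.

# Bibliography

[1] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3(3):224–294, 2014.

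[2] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325:333–366, 2014.

[3] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 70:1–13, 1985.

[4] C. Cartis, E. Massart and A. Otemissov. Global optimization using random embeddings. *Mathematical Programming*, 200(2):781–829, 2023.

[5] A. Cheng, A. Eslamian, J. Cheng, M. Zargham and Q. Cheng. Predicting when random low-dimensional reparameterizations train neural networks. arXiv:2608.12597, 2026.

[6] S.-Y. Cheng, P. Li and S.-T. Yau. Heat equations on minimal submanifolds and their applications. *American Journal of Mathematics*, 106:1033–1065, 1984.

[7] E. P. Hsu. *Stochastic Analysis on Manifolds*. American Mathematical Society, 2002.

[8] G. Huisken. Asymptotic behavior for singularities of the mean curvature flow. *Journal of Differential Geometry*, 31:285–299, 1990.

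[9] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *Journal of Geometric Analysis*, 28:2008–2027, 2018.

[10] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In *STOC*, 2011.

[11] B. W. Larsen, S. Fort, N. Becker and S. Ganguli. How many degrees of freedom do we need to train deep networks: a loss landscape perspective. In *ICLR*, 2022.

[12] C. Li, H. Farkhoor, R. Liu and J. Yosinski. Measuring the intrinsic dimension of objective landscapes. In *ICLR*, 2018.

[13] R. Makhlouf. *Random embeddings for global optimization: Convergence results beyond isotropy*. Master's thesis, UCLouvain, 2025.

[14] A. Montanari and E. Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326.

[15] A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

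[16] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

[17] Z. Wang, F. Hutter, M. Zoghi, D. Matheson and N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *Journal of Artificial Intelligence Research*, 55:361–387, 2016.
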